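# Testing Groundedness: Optimal Asymmetric Two-Sample Tests for a Long Reference and a Short Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A faithful response usually draws on only part of its context, so equality of distributions is the wrong null hypothesis for hallucination detection. We study the one-sided null $Q\le\kappa P$, where $P$ is the reference law and $Q$ the query law. Under the alternative, at least $\varepsilon$ of the mass of $Q$ exceeds this bound. On $m$ symbols, we determine the smallest detectable $\varepsilon$ up to absolute constants, for all pairs of sample sizes, provided $\kappa-1$ is not below the resulting rate. The two samples play different roles. The reference must have nearly linear length. The required query length follows an infinite staircase $m^{1/2},m^{2/3},m^{3/4},\dots$ as $\varepsilon$ decreases, and we give a formula for every jump. For equal lengths the sample complexity is $\kappa\big(m/(\varepsilon\log m)+m/(\varepsilon^2\log^3m)\big)$, which is less than the cost of estimating the excess mass. The formula for the jumps also gives the exact resolution of $k$-nearest-neighbor label statistics in $\mathbb R^d$.

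## 1 Introduction

In retrieval-augmented generation, a short response is checked against a long context. Zakharov, Oblovatny and Zaytsev (2026) argue that this check should be asymmetric: a response supported by the reference should not raise an alarm, and the two lengths may be very different. They propose ASK-NN, which counts nearest-neighbor coincidences within the reference sample only.

The statistic is asymmetric, but its null hypothesis is still $P=Q$. As they show, its limit is an affine function of the limit of the symmetric statistic of Henze (1988). Their consistency theorem therefore implies that a faithful summary of half of the context is eventually rejected.

We put the asymmetry into the hypothesis. Call $Q$ *grounded* in $P$ if $Q\le\kappa P$. Equivalently, $Q$ is a mixture component of $P$ with weight at least $1/\kappa$. Such a response may omit material but may not add any. We ask which violations can be detected, and how long each sample must be.

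We prove three results.

- **The exact resolution of nearest-neighbor statistics (Theorem 3.2).** We find the smallest ungrounded mass that an average over $k$-neighbor label patterns can separate from the null. It is of order $k^{-2}$. For ASK-NN it does not improve with $k$.

- **The shortest testable response (Theorem 3.5).** Let
$$\varepsilon_j(\kappa)=\sup_{\varphi>0}\Big(\coth^2\varphi\,\cosh^2(j\varphi)+\frac{\sinh^2(j\varphi)}{\kappa-1}\Big)^{-1}.$$
If $\varepsilon_j<\varepsilon<\varepsilon_{j-1}$ and the reference is long enough, then $\Theta(m^{j/(j+1)})$ query observations are necessary and sufficient.

- **The minimax rate for all sample sizes (Theorem 3.9).** Take $n_1$ reference and $n_2$ query observations, and put $L=\log(em)$ and $s=\min(n_1/\kappa,n_2)$. Let
$$\rho=\min\Big\{1,\ \frac{\kappa m}{n_1L}+\frac{\log^2\big(1+(mL/s)^{1/4}\big)}{L^2}\Big\}.\tag{1}$$
Whenever $\kappa\ge1+\rho$, the smallest detectable mass is $\rho$ up to absolute constants. At this precision, a surplus in one sample cannot make up for a shortage in the other.

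## 2 Related works

**Graph-based and nearest-neighbor tests.** Henze (1988) proved consistency of the coincidence test. Bhattacharya (2019), Kanekar (2025) and Chen (2026) study local power, in each case for the null $P=Q$. Wisler et al. (2018) use neighbor labels as a Bernstein basis for estimating density functionals, and we use the same representation.

**Two-sample testing on large alphabets.** The case $\kappa=1$ is closeness testing. For fixed $\varepsilon$ it needs $\Theta(m^{2/3})$ observations from each law (Chan et al., 2014), and the two sample sizes can be traded against each other (Bhattacharya and Valiant, 2015). Canonne et al. (2022) allow a symmetric tolerance in total variation.

**Domination and privacy auditing.** The ungrounded mass is the hockey-stick divergence, or one minus the precision of Sajjadi et al. (2018). It is also the quantity audited in differential privacy (Gilbert and McMillan, 2018). The best earlier test that we know of thresholds the minimax estimator of Liu and Oh (2019). For fixed $\kappa$ and large alphabets, it takes order $m/(\varepsilon^2\log m)$ observations from each law. We reduce both sample sizes, and the query size by a power of $m$.

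**Polynomial methods.** We use several known ideas.

- Chebyshev polynomials, pilot samples and moment-matched Poisson mixtures are standard tools; see Wu and Yang (2019) and Jiao, Han and Weissman (2018).
- Ferreira Pinto and Harms (2025) and Wang (2026) showed that testing support size is cheaper than estimating it. The latter obtains the rate $m/(\varepsilon\log m)$.
- Exponents $1-1/r$ are familiar from $r$-fold collisions (Acharya et al., 2017).
- Juditsky and Nemirovski (2002) and Blanchard, Carpentier and Gutzeit (2018) determined rates for Gaussian positivity testing up to logarithms. The lower bound in the latter contains the Gaussian counterpart of our $\log^3m$.
- The polynomials in Section 3.2 are of Bernstein–Szegő type, and the duality is that of classical moment problems (Karlin and Studden, 1966).

## 3 Methods

### 3.1 Hypothesis testing problem

Let $X_1,\dots,X_{n_1}\sim P$ and $Y_1,\dots,Y_{n_2}\sim Q$ be independent, with densities $f,g$ relative to a common measure. Fix $\kappa>1$ and define the ungrounded mass
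$$\Delta=\sup_A\,\big(Q(A)-\kappa P(A)\big)=\int(g-\kappa f)_+ .$$
We test $H_0:\Delta=0$ against $H_1:\Delta\ge\varepsilon$.

On an alphabet of $m\ge2$ symbols, a test *succeeds* if both error probabilities are at most $1/3$, uniformly in $P$ and $Q$. Let $\varepsilon^*$ be the infimum of the $\varepsilon\in(0,1]$ for which some test succeeds, with $\varepsilon^*=1$ if there is none.

We write $\mathcal T_j$ and $\mathcal U_j$ for the Chebyshev polynomials of the first and second kind, with $\mathcal U_{-1}=0$. The positive constants $c,C$ may change from line to line.

### 3.2 An extremal polynomial

For $j\ge0$ and $\bar x\in(1,\infty]$, put
$$v(\varphi)=\coth\varphi\cosh(j\varphi),\qquad h(\varphi)=\sinh(j\varphi),\qquad G_j=v^2+\frac{h^2}{\kappa-1},$$
$$\varepsilon_j(\kappa,\bar x)=\sup\{1/G_j(\varphi):\ \varphi>0,\ \cosh^2\varphi\le\bar x\}.$$
Thus $\varepsilon_j(\kappa)=\varepsilon_j(\kappa,\infty)$. For $j\ge1$ the supremum is attained, and $1=\varepsilon_0(\kappa)>\varepsilon_1(\kappa)>\cdots$. The inequality $\coth\varphi\ge1/\varphi$ and the substitution $\varphi=z/j$ give
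$$j^2\varepsilon_j(\kappa,\bar x)\longrightarrow\max_{z>0}\frac{z^2}{\cosh^2z}=0.439\ldots\tag{2}$$

**Proposition 3.1.**

(i) *For $j\ge1$ there are $\alpha,\beta>0$ with $\alpha(\kappa-1)+\beta=\varepsilon_j(\kappa,\bar x)$, and a polynomial $\Phi$ of degree exactly $j+1$, such that*
$$\Phi(x)\ge(x-1)_+\ \text{ for }0\le x\le\bar x,\qquad \Phi(x)\le\alpha(1-x)+\beta x\ \text{ for }0\le x\le1 .$$

(ii) *For $j\ge0$ and $\varphi>0$ there are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[0,1]\cup\{\cosh^2\varphi\}$ with mean $1/\kappa$ and equal moments up to order $j+1$, such that*
$$\kappa\int(x-1)_+\,d\nu_1=1/G_j(\varphi).$$

*Proof.* For $\alpha,\beta\ge0$ define
$$\Phi_{\alpha,\beta}(z^2)=\big(\sqrt\beta\,z\,\mathcal T_j(z)-\sqrt\alpha\,(1-z^2)\,\mathcal U_{j-1}(z)\big)^2 .$$
The polynomial in parentheses is even or odd, so $\Phi_{\alpha,\beta}$ is a polynomial of degree at most $j+1$. The degree is exactly $j+1$ if $\beta>0$.

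Write $M(x)=\alpha(1-x)+\beta x$ and $\omega(t)=\arg(\sqrt\beta\cos t+i\sqrt\alpha\sin t)$. Then
$$\Phi_{\alpha,\beta}(\cos^2t)=M(\cos^2t)\cos^2\big(jt+\omega(t)\big),\tag{3}$$
$$\Phi_{\alpha,\beta}(\cosh^2\varphi)=\sinh^2\varphi\,\big(\sqrt\beta\,v(\varphi)+\sqrt\alpha\,h(\varphi)\big)^2 .\tag{4}$$

(i) Let $\varphi_*$ minimize $G_j$ over the admissible range, with value $G_*$. Choose
$$\sqrt\beta=\frac{v(\varphi_*)}{G_*},\qquad\sqrt\alpha=\frac{h(\varphi_*)}{(\kappa-1)G_*},$$
so that $\alpha(\kappa-1)+\beta=1/G_*$. By (3), $0\le\Phi_{\alpha,\beta}\le M$ on $[0,1]$.

The function $F=\sqrt\beta\,v+\sqrt\alpha\,h$ is convex, because $v$ is a product of log-convex functions. Also $F(\varphi_*)=1$ and $F'(\varphi_*)=G_j'(\varphi_*)/(2G_*)$. Minimality gives $G_j'(\varphi_*)(\varphi-\varphi_*)\ge0$ for admissible $\varphi$, so $F\ge1$ there. By (4), $\Phi_{\alpha,\beta}(x)\ge x-1$ for $1<x\le\bar x$.

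(ii) Put $x_*=\cosh^2\varphi$. We first show that a polynomial $p$ of degree at most $j+1$ with $0\le p\le M$ on $[0,1]$ satisfies
$$p(x_*)\le\Phi_{\alpha,\beta}(x_*)\le\big(\alpha(\kappa-1)+\beta\big)(x_*-1)\,G_j(\varphi).\tag{5}$$
By continuity we may take $\alpha,\beta>0$. As $t$ runs over $[0,\pi/2]$, the phase in (3) increases from $0$ to $(j+1)\pi/2$. Hence there are points $1=x_0>\dots>x_{j+1}=0$ at which $\Phi_{\alpha,\beta}$ equals $M$ for even indices and $0$ for odd indices. So $(-1)^i(\Phi_{\alpha,\beta}-p)(x_i)\ge0$.

The $i$th Lagrange basis polynomial for these points has sign $(-1)^i$ at $x_*$. This proves the first inequality in (5). The second follows from (4) and Cauchy–Schwarz.

Now put $\lambda=1/\big(\kappa(x_*-1)G_j(\varphi)\big)$. Consider the moment vectors, of orders $0,\dots,j+1$, of the measures $\nu_0-\nu'$. Here $\nu_0$ is a probability measure on $[0,1]$ with mean $1/\kappa$, and $\nu'$ is a finite nonnegative measure on $[0,1]$. These vectors form a closed convex set, as the difference of a compact convex set and a closed convex cone.

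Suppose this set misses the moment vector of $\lambda\delta_{x_*}$. Separation gives a polynomial $p$ of degree at most $j+1$, nonnegative on $[0,1]$, with
$$\lambda p(x_*)>\sup_{\nu_0}\int p\,d\nu_0 .$$
The supremum is the concave envelope of $p$ at $1/\kappa$. It therefore equals $M(1/\kappa)=(\alpha(\kappa-1)+\beta)/\kappa$ for some affine majorant $M$ of $p$. This contradicts (5). So suitable $\nu_0,\nu'$ exist, and we take $\nu_1=\lambda\delta_{x_*}+\nu'$. ∎

### 3.3 Nearest-neighbor based statistics

In this subsection $f,g$ are Lebesgue densities on $\mathbb R^d$, $n=n_1+n_2$, and $n_1/n\to\tau\in(0,1)$. Let $Z_1,\dots,Z_n$ be the pooled sample, $N_r(Z_i)$ the $r$th neighbor of $Z_i$, and $A(\cdot)$ the indicator of the reference sample. For $\psi:\{0,1\}^{k+1}\to\mathbb R$, define
$$T_n^\psi=\frac1n\sum_{i=1}^n\psi\big(A(Z_i),A(N_1(Z_i)),\dots,A(N_k(Z_i))\big).$$
ASK-NN corresponds to $\psi=a_0(a_1+\dots+a_k)$. Put
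$$\gamma=\frac{\kappa(1-\tau)}\tau,\qquad\kappa'=\frac{\kappa}{\tau(1+\gamma)}>1,\qquad e_k=(1+\gamma)\,\varepsilon_k(\kappa',1+1/\gamma).$$

**Theorem 3.2.** *For fixed $k\ge1$, $T_n^\psi$ converges in probability to a constant $D_\psi(f,g)$, and the following hold.*

(i) *For some $\psi$, we have $D_\psi\le e_k$ under $H_0$ and $D_\psi\ge\Delta$ always. If $\varepsilon>e_k$, any threshold in $(e_k,\varepsilon)$ thus gives a test whose error probability tends to zero at every pair in $H_0$ or $H_1$.*

(ii) *There are a pair in $H_0$ and a pair with $\Delta=e_k$ that have the same $D_\psi$ for every $\psi$.*

(iii) *There are a pair in $H_0$ and a pair with $\Delta=e_1$ that have the same ASK-NN limit for every $k$.*

*Proof.* Let $\mu=\tau f+(1-\tau)g$ and $\eta=(1-\tau)g/\mu$. The convergence follows Henze's argument. Let $z$ be a Lebesgue point of $f$ and $g$ with $\mu(z)>0$. The values $n\operatorname{vol}B(z,|Z_i-z|)$ from the two samples converge to independent Poisson processes with rates $\tau f(z)$ and $(1-\tau)g(z)$. At two distinct such points the limits are independent, since small balls around them are disjoint.

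Bounded convergence, applied to the first two moments of $T_n^\psi$, now gives
$$D_\psi=\int p_\psi(\eta)\,\mu .$$
Here $p_\psi(\eta)$ is the mean of $\psi$ under independent labels, each equal to $0$ with probability $\eta$. By the Bernstein basis, $p_\psi$ ranges over all polynomials of degree at most $k+1$.

Set $x=g/(\kappa'\mu)=(1+1/\gamma)\eta$. Under $\mu$ it has mean $1/\kappa'$ and takes values in $[0,1+1/\gamma]$. Since $g-\kappa f=(1+\gamma)(g-\kappa'\mu)$,
$$\Delta=(1+\gamma)\kappa'\int(x-1)_+\,\mu .$$

For (i), take $p_\psi(\eta)=(1+\gamma)\kappa'\Phi(x)$, with $\Phi$ from Proposition 3.1(i) for the parameters $k$, $\kappa'$ and $1+1/\gamma$.

For (ii), every law on $[0,1+1/\gamma]$ with mean $1/\kappa'$ occurs as the law of $x$. Indeed, let $\mu$ be uniform on a cube, choose a function $x$ with that law, and set $g=\kappa'x\mu$ and $f=(\mu-(1-\tau)g)/\tau$. Apply this to the measures of Proposition 3.1(ii) at the optimal $\varphi$.

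For (iii), ASK-NN has $p_\psi=k(1-\eta)^2$. This is quadratic, so the pairs from (ii) with $k=1$ apply. ∎

### 3.4 Poisson counts

From now on the alphabet has $m$ symbols. We record two standard lemmas.

**Lemma 3.3.**

(a) *If $N\sim\mathrm{Poi}(\lambda)$, then $\mathbb P(|\sqrt N-\sqrt\lambda|\ge z)\le2e^{-z^2}$.*

(b) *Let $N\sim\mathrm{Poi}(bq)$ and $N'\sim\mathrm{Poi}(au)$ be independent. For a polynomial $\Psi(q,u)$, form $\widehat\Psi$ by replacing $q^iu^j$ with $(N)_i(N')_j/(b^ia^j)$, using falling factorials. Then $\mathbb E\widehat\Psi=\Psi$ and*
$$\mathbb V[\widehat\Psi]=\sum_{i+j\ge1}\Big(\frac qb\Big)^i\Big(\frac ua\Big)^j\frac{(\partial_q^i\partial_u^j\Psi)^2}{i!\,j!}.$$

(c) *Let two nonnegative random means share their first $k$ moments, and let $\mathrm{TV}$ be the total variation distance between the resulting Poisson mixtures.*

- *If both means are at most $\lambda$, then $\mathrm{TV}\le\sum_{l>k}(2\lambda)^l/l!$.*
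- *If both lie within $h$ of $\lambda$, and $r=eh^2/(k\lambda)\le1/2$, then $\mathrm{TV}\le r^{k/2}$.*

*Proof.* Part (a) is Chernoff's bound together with $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$.

The likelihood ratio of $\mathrm{Poi}(\lambda+t)$ to $\mathrm{Poi}(\lambda)$ is $\sum_lt^lc_l/\sqrt{l!\lambda^l}$, where the $c_l$ are the orthonormal Charlier polynomials. Parseval's identity gives (b). It also gives $\mathrm{TV}^2\le\sum_{l>k}(h^2/\lambda)^l/l!\le r^k$.

For the first bound in (c), expand the generating function $\mathbb Ee^{\Lambda(z-1)}$ of a mixture with random mean $\Lambda$ in powers of $z-1$. The coefficients of $(z-1)^l$ have absolute sum $2^l$. ∎

**Lemma 3.4.** *Let one of $P,Q$ be fixed. Let the other, from which $n$ observations are drawn, be $(w_i/W)_i$ with $W=\sum w_i$. Consider two priors, indexed by $\iota=0,1$, under which the weights $w_i\ge0$ are independent. Suppose that:*

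- *under prior $\iota$, with probability at least $0.95$, both $W\ge1/2$ and $H_\iota$ hold;*
- *the total variation distances between the two Poisson mixtures with means $200nw_i$ sum over $i$ to at most $0.1$.*

*Then no test succeeds.*

*Proof.* Given the weights, a random ordering of the Poisson counts yields $\mathrm{Poi}(200nW)$ independent observations. If $W\ge1/2$, there are at least $n$ of them with probability at least $0.98$. The other sample can be simulated. A successful test would therefore distinguish the two priors with total error at most $2(1/3+0.07)<0.9$, contradicting the second assumption. ∎

In the upper bounds we draw Poisson numbers of observations whose total mean is at most half the available number $n$. By Chebyshev's inequality, we run out with probability at most $2/n$.

### 3.5 The shortest testable response

**Theorem 3.5.** *Fix $\kappa>1$, $j\ge1$ and $\varepsilon_j(\kappa)<\varepsilon<\varepsilon_{j-1}(\kappa)$. There are $c,C>0$, depending only on $\kappa$ and $\varepsilon$, such that for all large $m$:*

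(i) *a test succeeds if $n_1\ge Cm$ and $n_2\ge Cm^{j/(j+1)}$;*

(ii) *no test succeeds if $n_2\le cm^{j/(j+1)}$, even when $P$ is known to be uniform.*

*Proof.* (i) Take $\Phi,\alpha,\beta$ from Proposition 3.1(i) with $\bar x=\infty$. Keep only $n_1=\lceil C_0m\rceil$ reference observations, with counts $N_i$. Put
$$u_i=\kappa P_i,\qquad w_i=\frac{\kappa(N_i+1)}{n_1},\qquad V=\sum_iw_i\,\Phi(Q_i/w_i).$$
The binomial law gives
$$\sum_i\big(\mathbb E|w_i-u_i|^2\big)^{1/2}\le\frac{2\kappa}{\sqrt{C_0}},\qquad\mathbb E(u_i/w_i)^{2j}\le(2j)!.\tag{6}$$
The second bound uses $\mathbb E\big[1/((N_i+1)\cdots(N_i+r))\big]\le(n_1P_i)^{-r}$.

For all $x\ge0$ we have $\Phi(x)\le\alpha(1-x)+\beta x+C(x-1)_+x^j$. Hence
$$V\le\varepsilon_j+\frac{\alpha\kappa}{C_0}+C\sum_i|u_i-w_i|(u_i/w_i)^j\quad\text{under }H_0,$$
$$V\ge\varepsilon-\sum_i|u_i-w_i|\quad\text{under }H_1.$$
Let $\delta=(\varepsilon-\varepsilon_j)/4$. By (6), Cauchy–Schwarz and Markov's inequality, we can fix $C_0$ so that, with probability at least $0.9$, $V\le\varepsilon_j+\delta$ under $H_0$ and $V\ge\varepsilon-\delta$ under $H_1$.

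Condition on the reference sample. Estimate $V$ by the unbiased estimator $\widehat V$ built from $\mathrm{Poi}(n_2/4)$ query observations. Write $r=j+1$ and $t_i=w_i(1+Q_i/w_i)^r$. Since $\Phi\ge0$ has degree exactly $r$,
$$1\le\sum_it_i\le C(1+V).$$
Lemma 3.3(b) and the bound $w_i\ge c/m$ give, for $n_2\ge m^{1-1/r}$,
$$\mathbb V[\widehat V]\le C\sum_{l=1}^r n_2^{-l}\sum_i t_i^{\,2-l/r}\,w_i^{-l(1-1/r)}\le C(1+V)^2\,\frac{m^{1-1/r}}{n_2}.$$
The last step uses $2-l/r\ge1$. If $n_2\ge Cm^{1-1/r}$ with $C$ large, then $|\widehat V-V|<\delta(1+V)/2$ with probability at least $0.9$. Rejecting when $\widehat V>\varepsilon_j+2\delta$ therefore succeeds.

(ii) Apply Proposition 3.1(ii) with index $j-1$ and a $\varphi$ such that $1/G_{j-1}(\varphi)>\varepsilon$. Under prior $\iota$, draw $x_1,\dots,x_m$ independently from $\nu_\iota$. For a small fixed $\delta>0$, let $Q$ have weights
$$w_i=\frac{(1-\delta)\kappa x_i+\delta}{m}.$$
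Then $W\to1$ in probability. Under prior 0, $mw_i\le\kappa-\delta(\kappa-1)$, so $H_0$ holds with probability tending to one. Under prior 1,
$$\Delta\to\int\big((1-\delta)\kappa x+\delta-\kappa\big)_+\,d\nu_1>\varepsilon$$
in probability, provided $\delta$ is small enough.

The Poisson means are at most $Cn_2/m$ and share their first $j$ moments. By Lemma 3.3(c), the distances sum to at most $Cm(n_2/m)^{j+1}$. Lemma 3.4 completes the proof. ∎

By (2), the exponent of $m$ is $1-(1.50\ldots+o(1))\sqrt\varepsilon$ as $\varepsilon\to0$.

### 3.6 A statistic for all sample sizes

We now let $\varepsilon$ and $\kappa$ vary, and allow the reference to be shorter than the alphabet. All constants in Sections 3.6–3.8 are absolute. Put
$$a=\frac{n_1}\kappa,\quad b=n_2,\quad s=\min(a,b),\quad y=\frac{mL}s,\quad K=\frac{L}{\log(1+y^{1/4})}.$$
Then (1) reads $\rho=\min\{1,\ m/(aL)+K^{-2}\}$.

Let $c_0$ be a small constant, fixed in Proposition 3.7. If $K<1/c_0$ or $s<1000$, then $\rho\ge c$ and the bound $\varepsilon^*\le C\rho$ is trivial. We exclude these cases in Sections 3.6 and 3.7. In particular,
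$$1+y\le e^{4L/K}\le e^{4c_0L}.\tag{7}$$

Write $u_i=\kappa P_i$ and $q_i=Q_i$. Draw independent pilot and main reference counts with means $au_i/4$, and query counts with means $bq_i/4$. Let $\tilde u_i$ be the pilot count times $4/a$, and $\tilde q_i$ the query count times $4/b$. By Lemma 3.3(a), with probability at least $0.99$,
$$|\sqrt{\tilde u_i}-\sqrt{u_i}|\le4\sqrt{L/a},\qquad|\sqrt{\tilde q_i}-\sqrt{q_i}|\le4\sqrt{L/b}\qquad\text{for all }i.\tag{8}$$

Set
$$k=\lfloor c_0K\rfloor,\quad J=\lceil L/K\rceil,\quad U=\frac{576L}{a},\quad R=\frac1m+\frac{UK^2}{L^2},\quad B=1+mR.$$
Call symbol $i$ *heavy* if $\tilde u_i>400L/a$, and *light* otherwise. For a heavy symbol, let $\pi_i$ be the constant $1/(\tilde u_i+R)$.

For a light symbol, the pilot does not determine the order of magnitude of $u_i$. We use instead the polynomial $\pi_i$ of degree $J-1$ defined by
$$(u+R)\,\pi_i(u)=1-\frac{\mathcal T_J(1-2u/U)}{\mathcal T_J(1+2R/U)}.$$

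The statistic is
$$S=\sum_{i=1}^m\widehat\Psi_i,\qquad\Psi_i(q,u)=(q+R)\,\mathcal T_k\big(1+(q-u)\pi_i(u)\big)^2,$$
where $\widehat\Psi_i$ is the estimator of Lemma 3.3(b), computed from the query and main reference counts. For a light symbol, $\Psi_i$ has degree of order $k$ in $q$ but of order $kJ$ in $u$. This is how the test uses a long reference with a short response.

### 3.7 Mean and variance

Condition on a pilot that satisfies the first inequality in (8).

**Proposition 3.6.** *We have $\mathbb E S\ge k^2\Delta$ always, and $\mathbb ES\le B$ under $H_0$.*

*Proof.* For a heavy symbol, $0.64\le u_i/\tilde u_i\le1.44$. For a light symbol, $u_i\le U$, and $\mathcal T_J(1+2R/U)\ge1+2J^2R/U\ge3$. In both cases
$$\tfrac12\le(u_i+R)\,\pi_i(u_i)\le2,\tag{9}$$
and for a light symbol this holds throughout $[0,U]$.

If $q_i\le u_i$, the argument of $\mathcal T_k$ lies in $[-1,1]$, so $0\le\Psi_i\le q_i+R$. If $q_i>u_i$, we use $\mathcal T_k(1+t)^2\ge2k^2t$ for $t\ge0$ and get $\Psi_i\ge k^2(q_i-u_i)$. Summing over $i$ proves both claims. ∎

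**Proposition 3.7.** *If $c_0$ is small enough and*
$$\sqrt{q_i}\le\sqrt{u_i}+16\sqrt{L/s}\quad\text{for all }i,\tag{10}$$
*then $\mathbb V[S]\le C_1^2B^2$ for an absolute constant $C_1$.*

*Proof.* The constants $C$ in this proof do not depend on $c_0$. Fix a symbol, drop its index, and put
$$\Gamma=\max\Big\{1,\ \frac{m\min(q,u)}{1+y}\Big\}.$$
Since $L/s=y/m$ and $R\ge1/m$, condition (10) implies
$$(q-u)_+\le C(\sqrt y+y)(u+R),\qquad mq\le C(1+y)\Gamma.\tag{11}$$

*Reduction to a complex bound.* For $l\ge1$, let $M_l$ be the maximum of $|\Psi(q',u')|$ over complex $q',u'$ with
$$|q'-q|\le r_1=\sqrt{8l\Gamma q/b},\qquad|u'-u|\le r_2=\sqrt{8l\Gamma u/a}.$$
Apply Lemma 3.3(b) with intensities $b/4$ and $a/4$. By Cauchy's estimates, a term of total order $l=i+j$ is at most $i!\,j!\,M_l^2(2l\Gamma)^{-l}$. Since $i!\,j!\le l^l$,
$$\mathbb V[\widehat\Psi]\le\frac1\Gamma\sum_{l\ge1}(l+1)2^{-l}M_l^2.\tag{12}$$

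Put $\Lambda=1+l/L$. From $\Gamma\le m(\min(q,u)+R)$ we get
$$r_1\le3(q+R)\sqrt y\,\Lambda,\qquad r_2\le3(u+R)\sqrt y\,\Lambda.\tag{13}$$
For a light symbol, $mu\le576y$, so $\Gamma\le576$ and also $r_2\le3U\Lambda$.

We use Bernstein's ellipse inequality in the following form. If $p$ has degree at most $N$ and $z$ lies within distance $\delta$ of $[-1,1]$, then
$$|p(z)|\le\min\big\{e^{\sqrt{2\delta}},\,2+2\delta\big\}^N\max_{[-1,1]}|p|.\tag{14}$$
Let $x'=1+(q'-u')\pi(u')$. We claim that
$$\log|\mathcal T_k(x')|\le Cc_0(L+l).\tag{15}$$

*The case $y\le1$.* Here $J=1$, so $\pi$ is constant. By (9), (11) and (13), $x'$ lies within $C\sqrt y\,\Lambda$ of $[-1,1]$. So (14) bounds the left side of (15) by $Cky^{1/4}\Lambda$. This suffices, because $Ky^{1/4}\le L/\log2$.

*The case $y>1$.* Here $J\le CL/K$ and $\log(1+y)\le4J$. By (11) and (13),
$$|q'-u'|\le C(1+y)^2\Lambda\,(u+R).$$
For a heavy symbol, $(u+R)|\pi(u')|\le2$. For a light symbol, $|\pi|\le2/R$ on $[0,U]$ and $U/R\le J^2$. Applying (14) on that interval gives
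$$(u+R)|\pi(u')|\le2(1+J^2)e^{J\sqrt{12\Lambda}}.$$
In both cases $|x'|\le e^{CJ\Lambda}$. So (14) bounds the left side of (15) by $CkJ\Lambda\le Cc_0(L+l)$.

*Summation.* By (7), (13) and (15),
$$M_l\le C(q+R)(1+l)\,e^{Cc_0(L+l)}.$$
For small $c_0$ the series in (12) converges, and $\mathbb V[\widehat\Psi]\le Ce^{Cc_0L}(q+R)^2/\Gamma$. By (11),
$$\sum_i\frac{(q_i+R)^2}{\Gamma_i}\le\frac{C(1+y)}m+2mR^2\le\frac{C(1+y)B^2}{m}.$$
The symbols are independent, so $\mathbb V[S]\le CB^2e^{Cc_0L}/m$. Choose $c_0$ with $Cc_0\le1$ and recall that $e^L=em$. ∎

### 3.8 Optimality

The lower bound uses one more pair of priors.

**Lemma 3.8.** *For each $k\ge1$ there are random variables $\xi^{(0)}\in[1,3k^2]$ and $\xi^{(1)}\in[0,3k^2]$ with the same first $k$ moments, mean at most $C$, and $\mathbb P(\xi^{(1)}=0)\ge c$.*

*Proof.* Take the nodes $0$, $1$ and $j^2+2$ for $0\le j\le k$. Give node $z$ the signed mass
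$$\sigma(z)=\frac{k!^2}{\prod_{z'\ne z}(z-z')}.$$
This is a multiple of a divided difference, so it annihilates polynomials of degree at most $k+1$.

The product of $|j^2-i^2|$ over $0\le i\le k$, $i\ne j$, equals $k!^2$ for $j=0$. For $j\ge1$ it equals $(k-j)!(k+j)!/2\ge k!^2/2$. Hence
$$|\sigma(0)|=\frac12\prod_{j=1}^k\Big(1+\frac2{j^2}\Big)^{-1}\in[c,\tfrac12],\qquad|\sigma(1)|\le1,\qquad|\sigma(j^2+2)|\le\frac2{(j^2+1)(j^2+2)}.$$
The positive and negative parts of $\sigma$ thus have equal mass in $[c,C]$ and bounded first moments. Normalize them, and let $\xi^{(1)}$ follow the part that charges $0$. ∎

**Theorem 3.9.** *There are absolute constants $c,C>0$ such that, for all $m\ge2$, $n_1,n_2\ge1$ and $\kappa>1$,*
$$c\min\{\rho,\kappa-1\}\le\varepsilon^*\le C\rho .$$

*Proof of the upper bound.* Reject if $S>(1+10C_1)B$, or if $\sqrt{\tilde q_i}-\sqrt{\tilde u_i}>8\sqrt{L/s}$ for some $i$. On the event (8), the second rule never fires under $H_0$, and it always fires when (10) fails.

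When (10) holds, which includes $H_0$, apply Propositions 3.6 and 3.7 and Chebyshev's inequality. The first rule has conditional error at most $0.01$, provided $k^2\varepsilon>(1+20C_1)B$. Finally,
$$\frac B{k^2}\le C\Big(\frac1{K^2}+\frac m{aL}\Big).$$

*Proof of the lower bound.* First let $m\ge m_0$, a large absolute constant. Under prior $\iota$, draw independent copies $\xi_1,\dots,\xi_{m-1}$ of $\xi^{(\iota)}$. For $i<m$ use one of two constructions:

- *the reference varies:* $Q_i=\theta$, and $P$ has weights $w_i=\theta\big(1+\zeta(\xi_i-\frac12)\big)/\kappa$;
- *the query varies:* $P_i=\theta/\kappa$, and $Q$ has weights $w_i=\theta\big(1-\zeta(\xi_i-\frac12)\big)$.

The last symbol receives deterministic masses that make the fixed law sum to one and give $\mathbb EW=1$. With a small constant $c_2$, we take
$$\theta=c_2\min\Big\{\theta_0,\ \frac{\kappa-1}{m\zeta}\Big\}$$
and the following parameters.

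| Case | Varying law | $k$ | $\zeta$ | $\theta_0$ |
|---|---|---|---|---|
| 1 (any $y$) | reference | $\lceil L\rceil$ | $2$ | $\min\{1/m,\,1/(aL)\}$ |
| 2 ($y\le1$) | reference if $s=a$, otherwise query | $\lceil L\rceil$ | $\sqrt y/(3k^2)$ | $1/m$ |
| 3 ($y>1$) | reference if $s=a$, otherwise query | $\lceil K\rceil$ | $1/(3k^2)$ | $1/m$ |

In every case the weights are nonnegative and $k\le2L+1$.

*The hypotheses hold.* Since $\mathbb V[\xi_i]\le Ck^2$, we have $\mathbb V[W]\le C\zeta^2k^2/m$. So $|W-1|\le\zeta/8$ with probability at least $0.99$. Work on this event.

Under prior 0, $\xi_i\ge1$ gives $Q_i\le\kappa P_i$ for $i<m$. Moreover $|\kappa P_i-Q_i|\le C\theta\zeta(1+\xi_i)$. By Markov's inequality, outside a further event of probability $0.01$,
$$\kappa P_m-Q_m=\kappa-1-\sum_{i<m}(\kappa P_i-Q_i)\ge\kappa-1-Cm\theta\zeta\ge0 .$$
Thus $H_0$ holds.

Under prior 1, at least $cm$ of the $\xi_i$ vanish, outside an event of probability $0.01$. Each such symbol has $Q_i-\kappa P_i\ge\theta\zeta/4$. Hence
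$$\Delta\ge cm\theta\zeta=c\,c_2\min\{m\theta_0\zeta,\ \kappa-1\}.\tag{16}$$

*The priors are indistinguishable.* The Poisson means in Lemma 3.4 are $\lambda(1\pm\zeta(\xi_i-\frac12))$. Here $\lambda=200a\theta$ in case 1, and $\lambda=200s\theta\le200c_2L/y$ in cases 2 and 3. We apply Lemma 3.3(c).

1. The means are at most $6k^2\lambda\le Cc_2k$. The first bound gives $\mathrm{TV}\le(Cc_2)^L$.
2. Use the second bound with $h=\sqrt y\,\lambda$. Then $r\le Cc_2$, so $\mathrm{TV}\le(Cc_2)^{L/2}$.
3. Use the second bound with $h=\lambda$. Then $r\le Cc_2\log(1+y^{1/4})/y\le Cc_2e^{-3L/K}$, so $\mathrm{TV}\le(Cc_2)^{1/2}e^{-3L/2}$.

For small $c_2$, each bound is at most $0.1/m$, and Lemma 3.4 applies. In case 1, $m\theta_0\zeta\ge\min\{1,m/(aL)\}$. In cases 2 and 3, $m\theta_0\zeta\ge c\min\{1,K^{-2}\}$. With (16), this proves the lower bound for $m\ge m_0$.

If $m<m_0$, then $\rho\le C\min(1,s^{-1/2})$. Start from the null pair on two symbols with $Q_1=\kappa P_1=1/2$, and let $t=0.1\min(1,s^{-1/2})$. If $s=b$, raise $Q_1$ by $t/2$. Otherwise lower $\kappa P_1$ by $t/2$. The new pair has $\Delta\ge t/2$, while the $\chi^2$-divergence between the two laws of the data is at most $e^{st^2}-1<0.02$. So no test succeeds at $\varepsilon=t/2$. ∎

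**Corollary 3.10.** *Let $n_1=n_2$ and $\varepsilon\le c\min(1,\kappa-1)$. The smallest sample size at which a test succeeds is of order*
$$\kappa\Big(\frac{m}{\varepsilon\log m}+\frac{m}{\varepsilon^2\log^3m}\Big).$$

*Proof.* Here $s=a$, so $m/(aL)=y/L^2$ and $\rho\asymp\min\{1,(y+\sqrt y)/L^2\}$. Solve for $n_1=\kappa mL/y$. ∎

## 4 Examples

**A response covering half of the context.** For $\kappa=2$, the first thresholds are $\varepsilon_1=(\sqrt2-1)/2$, $\varepsilon_2=2/25$ and $\varepsilon_3\approx0.041$. Theorem 3.5 gives the following lengths.

| Ungrounded mass | Query length |
|---|---|
| $0.207\ldots<\varepsilon<1$ | $m^{1/2}$ |
| $0.08<\varepsilon<0.207\ldots$ | $m^{2/3}$ |
| $0.041\ldots<\varepsilon<0.08$ | $m^{3/4}$ |

With equal sample sizes, Theorem 3.2 gives $e_1=1/2$. For every $k$, ASK-NN thus has the same limit on a certain grounded response as on one that is half ungrounded. The statistic of Theorem 3.2(i) uses the same graph and resolves masses down to $(1.31\ldots+o(1))/k^2$.

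**Embeddings and privacy.** Any fixed map from an embedding space to $m$ cells preserves $H_0$. The test of Theorem 3.9 therefore controls false alarms on quantized independent embeddings in any dimension. Its power is governed by the ungrounded mass that survives quantization. The inequality $Q\le\kappa P$ is also one direction of pure differential privacy for a fixed pair of inputs. Corollary 3.10 gives the optimal cost of auditing that direction, a factor of order $\min(1/\varepsilon,\log^2m)$ below the estimation bound $m/(\varepsilon^2\log m)$ for fixed $\kappa$.

## 5 Conclusion

Under a one-sided null, the reference and the response have different statistical costs. For a fixed small ungrounded mass, the reference must have length of order $m/\log m$, while the response can be shorter by a power of $m$. With a reference of linear length, one extremal problem determines that power exactly. The same problem gives the resolution of nearest-neighbor label statistics.

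Three questions remain open. Our bounds do not match when $\kappa-1$ is much smaller than $\rho$, where the problem approaches ordinary closeness testing. Theorem 3.5 does not cover the jump points $\varepsilon=\varepsilon_j$. Finally, all our results assume independent observations, and token sequences will require a treatment of serial dependence.

## References

- Acharya, J., Orlitsky, A., Suresh, A. T., and Tyagi, H. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
- Bhattacharya, B. B. A general asymptotic framework for distribution-free graph-based two-sample tests. *J. R. Stat. Soc. B*, 2019.
- Bhattacharya, B. B., and Valiant, G. Testing closeness with unequal sized samples. *NeurIPS*, 2015.
- Blanchard, G., Carpentier, A., and Gutzeit, M. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Stat.*, 2018.
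- Canonne, C., Jain, A., Kamath, G., and Li, J. The price of tolerance in distribution testing. *COLT*, 2022.
- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- Chen, H. Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271, 2026.
- Ferreira Pinto Jr., R., and Harms, N. Testing support size more efficiently than learning histograms. *STOC*, 2025.
- Gilbert, A., and McMillan, A. Property testing for differential privacy. *Allerton*, 2018.
- Henze, N. A multivariate two-sample test based on the number of nearest neighbor type coincidences. *Ann. Statist.*, 1988.
- Jiao, J., Han, Y., and Weissman, T. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- Juditsky, A., and Nemirovski, A. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*, 2002.
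- Kanekar, R. R. Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719, 2025.
- Karlin, S., and Studden, W. J. *Tchebycheff Systems*. Interscience, 1966.
- Liu, X., and Oh, S. Minimax optimal estimation of approximate differential privacy on neighboring databases. *NeurIPS*, 2019.
- Sajjadi, M. S. M., Bachem, O., Lucic, M., Bousquet, O., and Gelly, S. Assessing generative models via precision and recall. *NeurIPS*, 2018.
- Wang, Q. Optimal support size testing. arXiv:2610.18723, 2026.
- Wisler, A., Berisha, V., Spanias, A., and Hero, A. O. Direct estimation of density functionals using a polynomial basis. *IEEE Trans. Signal Process.*, 2018.
- Wu, Y., and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- Zakharov, S., Oblovatny, R., and Zaytsev, A. ASK-NN: An asymmetric nearest-neighbor test that detects distribution drifts in natural language. arXiv:2607.15607, 2026.
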